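# Hiding Overdraws with Signed Probabilities: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacobs and Stein showed that negative probabilities allow one to draw more balls from an urn than it holds. Every outcome of such an overdraw has too many balls of some colour. We ask how large the draw can be if, for each colour, these impossible outcomes must cancel, also jointly with the event that all drawn balls pass a test. Let $V$ be the sum of the squared multiplicities in the urn and $t$ the largest multiplicity. When $V/t^2$ is large, the threshold is $2V$. For draws of size at most $(2-\eta)V$ the residual probability can be made exponentially small in $V/t^2$. For draws of size at least $(2+\eta)V$ it is bounded away from zero. For urns with many colours of equal, large multiplicity, and draws of size between $V$ and $2V$, we find the exact exponent: it is the Curie–Weiss free energy. For bounded multiplicities the threshold remains $2V$ when each draw has its own test.

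## 1 Introduction

Suppose that $K$ balls are said to have been drawn, without replacement, from an urn holding only $N<K$ balls. Some colour is then *overdrawn*: it occurs more often in the draw than in the urn. If the draw follows a signed distribution, the probabilities of the offending outcomes may cancel. Whether this hides the overdraw depends on what can be observed.

1. If one sees only the events "colour $x$ is overdrawn", cancellation can be perfect for arbitrarily large draws (Example 2).
2. If one also sees whether all drawn balls pass a chosen test, cancellation must survive every such test.
3. If one sees arbitrary events, nothing can be hidden, since "some colour is overdrawn" has probability one.

This paper determines how far an urn can be overdrawn in the second case.

Feynman [5] argued that negative probabilities are acceptable when they attach to situations that cannot be verified; see also [1]. They occur in finite forms of De Finetti's theorem [10], where Janson [9] studied their size. Jacobs and Stein [8] used dual Bernstein polynomials to extend the hypergeometric distribution to draws of any size, and left the operational meaning of these overdraws open. Cancellation of the first kind is familiar from the quantum pigeonhole effect [2, 15]. The closest earlier result comes from proof complexity. In our language, Potechin and Zhang [14] show that an urn of $N$ different balls can be overdrawn by *one* ball, in such a way that each product event exhibiting a repetition has exponentially small probability.

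We measure the failure of cancellation by a number called the *exposure*, and write $\varepsilon(\upsilon,K)$ for the least exposure of a signed draw of size $K$ from the urn $\upsilon$. Put

$$V=\sum_x\upsilon(x)^2,\qquad t=\max_x\upsilon(x),\qquad \nu=V/t^2 .$$

For equal multiplicities, $\nu$ is the number of colours. The main result is that, for every urn,

$$\varepsilon(\upsilon,K)\le Ce^{-c\nu}\ \text{ if }K\le(2-\eta)V,\qquad\quad \varepsilon(\upsilon,K)\ge\tfrac16\Big(1-\frac{2V}{K}\Big)\ \text{ if }K>2V, \tag{1}$$

where $C,c>0$ depend only on $\eta$. For instance, an urn with ten balls in each of many colours can hide a draw of almost twenty times its size, and no larger multiple.

The quadratic scale has a classical source. A polynomial of degree $t$ can imitate $z^K$ on $[0,1]$ when $K\ll t^2$ [12], and Markov's inequality limits such imitation, as in [13]. With many colours this scale turns into a sharp threshold.

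We optimise over all signed distributions on draws. The lower bound in (1) therefore covers the distributions of [8]. Unlike those, the distributions that achieve the upper bound are not required to have hypergeometric marginals.

The paper contains:

1. the threshold (1), for arbitrary urns, with an explicit construction below it (Theorems 4 and 9);
2. the exact exponent of $\varepsilon(\upsilon,K)$ for $n$ colours of multiplicity $t$, when $n,t\to\infty$ and $K/V$ has a limit in $(1,2)$ (Theorem 10);
3. the same threshold for ordered draws with a separate test for each ball, when multiplicities are bounded (Theorem 11);
4. in that setting, a jump from exponential to polynomial coefficient size for proofs of the pigeonhole principle with capacities (Corollary 15).

## 2 Multisets and signed distributions

We follow the notation of [8]. Let $X$ be a finite set of $n\ge1$ colours. A multiset is a function $\varphi\colon X\to\mathbb N$, also written $\sum_x\varphi(x)|x\rangle$. Its size is $\|\varphi\|=\sum_x\varphi(x)$, and $\mathcal M[K](X)$ is the set of multisets of size $K$. An *urn* is a multiset $\upsilon$ with $\upsilon(x)\ge1$ for all $x$. We write $N=\|\upsilon\|$ and use $V,t,\nu$ as above. An urn is *uniform* if all multiplicities equal $t$.

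A signed distribution on a finite set $Y$ is a function $\sigma\colon Y\to\mathbb R$ whose values add up to one. These form the set $\mathcal S(Y)$. The *generating polynomial* of $\sigma\in\mathcal S(\mathcal M[K](X))$ is

$$\hat\sigma(p)=\sum_\varphi\sigma(\varphi)\,p^\varphi,\qquad\text{where }p^\varphi=\prod_xp_x^{\varphi(x)} .$$

Thus signed draws of size $K$ correspond to homogeneous polynomials of degree $K$ with value $1$ at $\mathbf 1=(1,\dots,1)$. We write $\|\cdot\|_\infty$ for the supremum norm on $[0,1]^X$.

## 3 Exposure

A *test* is a predicate $p\in[0,1]^X$. A ball of colour $x$ passes it with probability $p_x$, independently of the other balls. Hence $\hat\sigma(p)$ is the signed probability that the whole draw passes.

**Definition 1.** For an urn $\upsilon$ and $\sigma\in\mathcal S(\mathcal M[K](X))$, put

$$\hat\sigma_x(p)=\sum_{\varphi(x)>\upsilon(x)}\sigma(\varphi)\,p^\varphi .$$

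This is the signed probability that $x$ is overdrawn and the draw passes $p$. The *exposure* of $\sigma$ is $\sum_x\|\hat\sigma_x\|_\infty$. Its infimum over $\sigma$ is $\varepsilon(\upsilon,K)$.

Clearly $\varepsilon(\upsilon,K)=0$ for $K\le N$. Drawing $K$ balls of one colour shows that $\varepsilon(\upsilon,K)\le1$ always. For $K>N$, every nonnegative distribution has exposure at least $1$, so any improvement is due to negative probabilities.

**Example 2.** Take two colours $a,b$ and a number $k>t$. Give weight $1$ to each of $2k|a\rangle$ and $2k|b\rangle$, and weight $-1$ to $k|a\rangle+k|b\rangle$. Each colour is then overdrawn with probability zero. But the test that passes only colour $a$ gives $\hat\sigma_a(p)=1$.

For another example, [8] lists the signed hypergeometric draw of four balls from $1|0\rangle+1|1\rangle+1|2\rangle$. There, each colour is overdrawn with probability $(7-14-21-14+84-21)/126=1/6$, so the exposure is at least $1/2$.

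## 4 Chebyshev polynomials

We use the Chebyshev polynomials of the interval $[0,1]$:

$$T_t(z)=\sum_{j=0}^t\binom{2t}{2j}z^{t-j}(z-1)^j,\qquad\text{so that }T_t(\cos^2\theta)=\cos2t\theta. \tag{2}$$

They satisfy $|T_t|\le1$ on $[0,1]$, $T_t(1)=1$ and $T_t'(1)=2t^2$. All their zeros lie in $(0,1)$, so they are increasing and convex on $[1,\infty)$. Markov's inequality says that $\|f'\|_\infty\le2k^2\|f\|_\infty$ on $[0,1]$ when $\deg f\le k$. See [16] for these facts.

**Lemma 3.** Let $t\ge1$.

1. For $\lambda\ge1$ there is a finitely supported signed measure on $[0,1]$, of total variation $T_t(\lambda)$, that integrates each polynomial $f$ of degree at most $t$ to $f(\lambda)$. For $\lambda=1$ it is the point mass at $1$.
2. For $s\ge0$,
$$1+2s\le T_t(e^{s/t^2})\le\min\big(e^{2s},\,e^{s/t+2\sqrt s}\big).$$
3. As $t\to\infty$, $T_t(1+u/t^2)\to\cosh(2\sqrt u)$ locally uniformly in $u\in\mathbb R$. For $u<0$ the limit means $\cos(2\sqrt{-u})$.

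**Proof.** (1) Use Lagrange interpolation at the $t+1$ points of $[0,1]$ where $T_t=\pm1$. The weights at $\lambda$ alternate in sign in the same way as these values, so their absolute values add up to $T_t(\lambda)$.

(2) Put $\lambda=e^{s/t^2}$. Convexity gives $T_t(\lambda)\ge1+2t^2(\lambda-1)\ge1+2s$. The quotient $\lambda T_t'(\lambda)/T_t(\lambda)$ is the sum of $\lambda/(\lambda-r)$ over the zeros $r$, so it decreases from $2t^2$. Hence $T_t(\lambda)\le\lambda^{2t^2}$. Finally, (2) and $1-1/\lambda\le s/t^2$ give $T_t(\lambda)\le\lambda^t\cosh(2\sqrt s)$.

(3) Apply dominated convergence to (2). ◀

For a uniform urn and $V<K\le2V$ we shall write

$$a=\frac K{nt^2},\qquad \Gamma(s)=\log T_t(e^{s/t^2})-as,\qquad G=\max_{s\ge0}\Gamma(s).$$

If $t\ge2$ or $a\ge3/2$, then Lemma 3 gives $\Gamma(s)\le2\sqrt s-s/2$. In these cases

$$0\le G\le2,\qquad\text{and}\qquad\Gamma(s)\le-s/4\ \text{ for }s\ge64. \tag{3}$$

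## 5 Exposed overdraws

A generating polynomial with small exposure has almost degree $\upsilon(x)$ in each variable $p_x$, while it is homogeneous of degree $K$. We compare these two properties by extrapolating beyond the unit cube.

**Theorem 4.** For every urn $\upsilon$ and $K>N$,

$$1\le2e\,\varepsilon(\upsilon,K)\sum_{j\ge1}e^{-j}\prod_xT_{\upsilon(x)}(e^{j/K}). \tag{4}$$

In particular, $\varepsilon(\upsilon,K)\ge\frac16(1-2V/K)$ when $K>2V$.

**Proof.** Let $\sigma$ have exposure $\varepsilon$. Put $\mu=e^{1/K}$ and $Q(\lambda)=\prod_xT_{\upsilon(x)}(\lambda)$. Let $\Lambda_{x,\lambda}$ be the measure of Lemma 3(1) for degree $\upsilon(x)$, and let $\Lambda_\lambda=\bigotimes_x\Lambda_{x,\lambda}$.

Write $\Lambda'_x$ for the image of $\Lambda_{x,\mu\lambda}$ under $z\mapsto z/\mu$. By homogeneity,

$$\Big(\bigotimes_x\Lambda'_x\Big)(\hat\sigma)=e^{-1}\Lambda_{\mu\lambda}(\hat\sigma).$$

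Both $\Lambda_{x,\lambda}$ and $\Lambda'_x$ are measures on $[0,1]$ of total variation at most $T_{\upsilon(x)}(\mu\lambda)$. They agree on polynomials of degree at most $\upsilon(x)$. Their difference, acting on the variable $p_x$, therefore annihilates $\hat\sigma-\hat\sigma_x$. Replacing one tensor factor at a time gives

$$\big|\Lambda_\lambda(\hat\sigma)-e^{-1}\Lambda_{\mu\lambda}(\hat\sigma)\big|\le\sum_x2Q(\mu\lambda)\|\hat\sigma_x\|_\infty=2\varepsilon Q(\mu\lambda).$$

Take $\lambda=\mu^j$, multiply by $e^{-j}$ and sum over $j\ge0$. The differences telescope. We have $\Lambda_1(\hat\sigma)=1$, and $e^{-j}\Lambda_{\mu^j}(\hat\sigma)\to0$ because $\deg Q=N<K$. This proves (4).

By Lemma 3(2), $Q(e^{j/K})\le e^{2Vj/K}$. For $K>2V$ the sum in (4) is thus at most $1/(1-2V/K)$, and $2e<6$. ◀

**Corollary 5.** Let $\upsilon$ be uniform and $V<K\le2V$, with $t\ge2$ or $a\ge3/2$. Then $\varepsilon(\upsilon,K)\ge e^{-nG}/(800n)$.

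**Proof.** The $j$-th term in (4) is $e^{n\Gamma(j/(an))}$. At most $128n$ terms have $j/(an)<64$, and each is at most $e^{nG}$. By (3), the others add up to at most $\sum_{j\ge1}e^{-j/8}\le8$. ◀

Since $G\le2$, the order $\nu$ of the exponent in (1) cannot be improved in general.

## 6 Chebyshev overdraws

We first construct overdraws of a uniform urn, with $V<K\le2V$. The proof of Theorem 4 suggests the polynomial

$$M(p)=\int_1^\infty\prod_xT_t(\lambda p_x)\,\frac{d\lambda}{\lambda^{K+1}} .$$

It overdraws no colour, but it is not homogeneous. It becomes homogeneous of degree $K$ if the lower limit $1$ is replaced by $1/\ell(p)$, for a linear form $\ell$. To keep this change small, we let each colour decide, with signed weights, whether to take part in $\ell$.

**Definition 6.** Let $q$ be a real polynomial with $n(t^2+\deg q)<K$. Split $T_t$ into

$$R_1(z)=z^{t^2}q(z),\qquad R_0(z)=T_t(z)-R_1(z).$$

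For $S\subseteq X$ put $F_S(p)=\prod_{x\in S}R_1(p_x)\prod_{x\notin S}R_0(p_x)$. Let $\ell_S(p)$ be the average of the $p_x$ with $x\in S$, and let $\ell_\emptyset=0$. With the convention $1/0=\infty$, define on $[0,1]^X$

$$L(p)=\sum_{S}\int_{1/\ell_S(p)}^\infty F_S(\lambda p)\,\frac{d\lambda}{\lambda^{K+1}}=\sum_S\sum_\varphi\frac{F_{S,\varphi}}{K-\|\varphi\|}\;p^\varphi\,\ell_S(p)^{K-\|\varphi\|},$$

where $F_{S,\varphi}$ is the coefficient of $p^\varphi$ in $F_S$. If $L(\mathbf 1)\ne0$, the *Chebyshev overdraw* is the signed distribution with generating polynomial $L/L(\mathbf 1)$.

Since $\deg F_S<K$, the polynomial $L$ is indeed homogeneous of degree $K$. In urn terms, one picks a pair $(S,\varphi)$ with a signed weight, and fills $\varphi$ up to size $K$ by a multinomial draw from the uniform distribution on $S$.

The next result reduces the exposure to an inequality in one variable.

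**Proposition 7.** Suppose that $1\le b<a$ and

$$W(z):=|R_0(z)|+|q(z)|\le w\max(1,z)^{bt^2}\qquad\text{for all }z\ge0. \tag{5}$$

Put $\rho=\frac a{a-b}(we^{-G})^n$ and assume $\rho\le1/2$. Then the Chebyshev overdraw $\sigma$ exists, has exposure at most $20n^3\rho$, and satisfies $\|\hat\sigma\|_\infty\le1+4\rho$. If $t\ge2$, no multiset in its support has a multiplicity strictly between $t$ and $t^2$.

**Proof.** Let $p\in[0,1]^X$ and write $z=\lambda p$. Then

$$M(p)-L(p)=\sum_S\int_1^{1/\ell_S(p)}F_S(z)\,\frac{d\lambda}{\lambda^{K+1}} .$$

In the range of integration $\ell_S(z)\le1$, so $\prod_{x\in S}z_x\le1$ by the inequality of arithmetic and geometric means. In that range we therefore have

$$|F_S(z)|\le\prod_{x\in S}|q(z_x)|\prod_{x\notin S}|R_0(z_x)|. \tag{6}$$

Summed over all $S$, the right-hand side is $\prod_xW(z_x)\le w^n\lambda^{bnt^2}$. Hence

$$\|M-L\|_\infty\le E:=\frac{w^n}{(a-b)nt^2}.$$

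Since $\Gamma(s+u)\ge\Gamma(s)-au$ for $u\ge0$, we also have

$$M(\mathbf 1)=\frac1{t^2}\int_0^\infty e^{n\Gamma(s)}\,ds\ge\frac{e^{nG}}{ant^2}.$$

Thus $E\le\rho M(\mathbf 1)$ and $L(\mathbf 1)\ge(1-\rho)M(\mathbf 1)>0$. From $|T_t(\lambda p_x)|\le T_t(\lambda)$ we get $\|M\|_\infty=M(\mathbf 1)$. So $\|\hat\sigma\|_\infty\le(1+\rho)/(1-\rho)\le1+4\rho$.

It remains to bound the part $L_x$ of $L$ that has degree greater than $t$ in $p_x$.

Let $t\ge2$. For $S\not\ni x$, write $F_S=R_0(p_x)H_S$ and $F_{S\cup\{x\}}=R_1(p_x)H_S$, where $H_S$ does not involve $p_x$. Then $L$ is the sum of the two polynomials

$$\sum_{S\not\ni x}\int_{1/\ell_S(p)}^\infty T_t(z_x)H_S(z)\frac{d\lambda}{\lambda^{K+1}}
\quad\text{and}\quad
\sum_{S\not\ni x}\Big(\int_{1/\ell_{S\cup\{x\}}(p)}^\infty-\int_{1/\ell_S(p)}^\infty\Big)R_1(z_x)H_S(z)\frac{d\lambda}{\lambda^{K+1}} .$$

The first has degree at most $t$ in $p_x$, and the second is divisible by $p_x^{t^2}$. This proves the claim about the support and identifies the second polynomial as $L_x$.

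Rewrite its difference of integrals as $\int_1^{1/\ell_S(p)}-\int_1^{1/\ell_{S\cup\{x\}}(p)}$. The argument for (6), applied to both, gives

$$|L_x(p)|\le\int_1^\infty\big(|R_1(z_x)|+|q(z_x)|\big)\prod_{y\ne x}W(z_y)\,\frac{d\lambda}{\lambda^{K+1}} .$$

By Lemma 3(2), $|T_t(z)|\le e^2\max(1,z)^{t^2}$ for $z\ge0$. Also $w\ge W(1)\ge1$. Therefore $|R_1|+|q|\le|T_t|+W\le9w\max(1,z)^{bt^2}$, and $\|L_x\|_\infty\le9E$.

Let $t=1$. View $f=L-M$ as a polynomial in $p_x$, of degree at most $K\le2n$. As $M$ is affine in $p_x$, we have $L_x=f-f(0)-p_xf'(0)$. Markov's inequality gives $\|L_x\|_\infty\le(2+8n^2)E$.

In both cases the exposure is at most $n\cdot10n^2E/L(\mathbf 1)\le20n^3\rho$. ◀

A small constant $q$ is enough to reach the threshold.

**Proposition 8.** For $0<\eta\le1/4$ there are $C,c>0$ with the following property. For all $n,t\ge1$ and $0\le K\le(2-\eta)nt^2$, there is a signed draw $\sigma$ of size $K$ on $n$ colours such that

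1. $\|\hat\sigma\|_\infty\le1+Ce^{-cn}$;
2. $\sigma$ has exposure at most $Ce^{-cn}$ for each urn with $t\le\upsilon(x)<2t$ for all $x$.

**Proof.** For $K\le nt$, take a point mass on a multiset with all multiplicities at most $t$. For bounded $n$, take a point mass on a single colour and enlarge $C$. So let $K>nt$ and let $n$ be large.

*First suppose $3/2\le a\le2-\eta$, and consider the uniform urn.* Take $q=\kappa:=\eta^2/32$ and $b=a-1/n$. By Lemma 3(2),

$$G\ge\Gamma(\eta/4)\ge\log(1+\eta/2)-(2-\eta)\eta/4\ge4\kappa .$$

For $z\le1$ we have $W(z)\le1+2\kappa\le e^{2\kappa}$. Now let $z=e^{s/t^2}$ with $s\ge0$. If $T_t(z)\le\kappa e^s$, then $W(z)\le e^s\le e^{bs}$. Otherwise $W(z)=T_t(z)-\kappa(e^s-1)$, so

$$W(z)e^{-bs}=e^{s/n}\big(e^{\Gamma(s)}-\kappa(e^s-1)e^{-as}\big).$$

This is at most $e^{2\kappa}$ for $s\le\kappa$, by Lemma 3(2). It is at most $1$ for $s\ge64$, by (3). In between it is at most $e^{64/n}(e^G-\kappa^2e^{-128})$. Hence (5) holds with

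$$we^{-G}\le\max\big(e^{-2\kappa},\ e^{64/n}(1-\kappa^2e^{-130})\big).$$

So $\rho$ is exponentially small in $n$, uniformly in $t$, and Proposition 7 applies.

*In general, we pass to a smaller uniform urn.* If $t=1$, put $t'=1$. Otherwise let $t'$ be the least positive integer with $t'^2\ge2t$ and $(2-\eta)nt'^2\ge K$. Then $2\le t'\le t$, and minimality gives $t'^2\le4(t'-1)^2\le8K/n$. In both cases

$$n'=\big\lceil K/((2-\eta)t'^2)\big\rceil$$

lies between $n/16$ and $n$. Moreover $3/2\le K/(n't'^2)\le2-\eta$ for large $n$.

Apply the first part to $n'$ colours of multiplicity $t'$. If $t=1$, then $\upsilon(x)=t'$. If $t\ge2$, then $t'\le\upsilon(x)<t'^2$, and no multiplicity strictly between $t'$ and $t'^2$ occurs. Either way, on the support of $\sigma$ the conditions $\varphi(x)>t'$ and $\varphi(x)>\upsilon(x)$ coincide. ◀

**Theorem 9.** For $0<\eta\le1$ there are $C,c>0$ such that $\varepsilon(\upsilon,K)\le Ce^{-c\nu}$ for every urn $\upsilon$ and every $K\le(2-\eta)V$.

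**Proof.** As $\varepsilon(\upsilon,K)\le1$, we may assume that $\nu$ is large. Put $\beta=1-\eta/10$ and $m=(1-\beta)^2\nu$. For $j\ge0$, let class $j$ consist of the $n_j$ colours with $\beta^{j+1}t<\upsilon(x)\le\beta^jt$.

Discard the classes with $n_j<m\beta^{-j}$. Their total contribution to $V$ is at most $\sum_jm\beta^jt^2=(1-\beta)V$. For each remaining class let $t_j$ be its least multiplicity, and put $V_j=n_jt_j^2$. Then $\sum_jV_j\ge\beta^3V$. Each $V_j\ge m$ is large, so

$$\sum_j\lfloor2\beta V_j\rfloor\ge2\beta^2\sum_jV_j\ge2\beta^5V\ge K .$$

Write $K=\sum_jK_j$ with integers $0\le K_j\le2\beta V_j$.

The multiplicities in class $j$ lie in $[t_j,2t_j)$. Proposition 8, with $\eta/5$ in place of $\eta$, gives a signed draw $\sigma_j$ of size $K_j$ from this class. Its exposure is at most $\varepsilon_j=C'\exp(-c'm\beta^{-j})$, and $\|\hat\sigma_j\|_\infty\le1+\varepsilon_j$.

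The product of these generating polynomials defines a signed draw of size $K$, with exposure at most $(\sum_j\varepsilon_j)\prod_j(1+\varepsilon_j)$. Since $\beta^{-j}\ge1+j(1-\beta)$, this is $O(e^{-c'm})$. ◀

## 7 The exponent as a free energy

For large multiplicities, a better choice of $q$ brings $w$ close to $1$. The construction then meets the lower bound of Corollary 5.

We use Bernstein's weighted approximation theorem, see [11]: if $f\colon\mathbb R\to\mathbb R$ is continuous and vanishes at infinity, and $\beta,\gamma>0$, then some polynomial $r$ satisfies $|f(u)-r(u)|\le\gamma e^{\beta|u|/2}$ for all real $u$.

**Theorem 10.** Consider uniform urns with $n\to\infty$ and $t\to\infty$, at arbitrary relative speeds, and let $K/V\to\alpha\in(1,2)$. Then

$$-\frac1n\log\varepsilon(\upsilon,K)\ \longrightarrow\ \max_{v\ge0}\Big(\log\cosh v-\frac{\alpha v^2}4\Big).$$

The limit is the free energy of the Curie–Weiss model at inverse temperature $2/\alpha$, in the sense of the limiting normalised log-partition function [4]. The threshold $K=2V$ corresponds to its critical point.

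**Proof.** By Lemma 3(3) and (3), $G$ converges to the stated maximum; substitute $v=2\sqrt s$. Put $\beta=(\alpha-1)/4$ and $b=1+2\beta<\alpha$. In view of Corollary 5 and Proposition 7, it suffices to obtain (5) with $w=e^{2\gamma}+3\gamma$, for each $\gamma>0$ and all large $t$.

Write $\chi(u)=\cosh(2\sqrt u)$ and $\psi(u)=\min(1,\max(0,u/\gamma))$. Let $r$ be given by Bernstein's theorem for $f(u)=\psi(u)\chi(u)e^{-(1+\beta)u}$. Define

$$q(z)=z^{\lfloor\beta t^2\rfloor}\,r(u),\qquad\text{where }u=t^2(z-1).$$

The degree condition of Definition 6 holds eventually. We check (5) in three ranges, with $U$ a large constant independent of $t$.

*For $u\le-U$ and $z\ge0$* we have $|q(z)|\le e^{\beta u/2}|r(u)|\le\gamma$. So $W(z)\le1+2\gamma$.

*For $u\ge U$*, note that $z^{t^2}=(1+u/t^2)^{t^2}$ increases with $t$. Fix $t_0\ge2$ with $\beta t_0^2>\deg r$. For $U$ large and all $t\ge t_0$, we then have $|r(u)|\le\gamma z^{\beta t^2}$ and $t^2\log z\ge16$. The latter gives $T_t(z)\le z^{t^2}$, by Lemma 3(2). So $W(z)\le(1+2\gamma)z^{bt^2}$.

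*For $|u|\le U$*, the functions $q$ and $R_0$ converge uniformly to $q_\infty=e^{\beta u}r(u)$ and $\chi-e^uq_\infty$. By the choice of $r$,

$$|q_\infty-\psi\chi e^{-u}|\le\gamma\max(1,e^{2\beta u}).$$

The limit of $W$ is therefore at most

$$(1-\psi)|\chi|+\psi\chi e^{-u}+2\gamma\max(1,e^{bu}).$$

We have $|\chi|\le1$ for $u\le0$ and $\chi\le e^{2u}$ for $u\ge0$. So the first two terms add up to at most $e^{2\gamma}$ for $u\le\gamma$, and to at most $e^u$ for $u\ge\gamma$. As $z^{bt^2}\to e^{bu}$ uniformly, (5) follows for large $t$. ◀

## 8 Ordered draws

We now strengthen the observer. The draw is a sequence, described by $\sigma\in\mathcal S(X^K)$, and the $i$-th ball undergoes its own test $h_i\in[0,1]^X$. We identify a real function $\sigma$ on $X^K$ with the multilinear form

$$\sigma(h_1,\dots,h_K)=\sum_{\vec x}\sigma(\vec x)\prod_ih_i(x_i).$$

For each colour $x$, restrict this sum to sequences that overdraw $x$ and maximise its absolute value over the tests. The sum of these maxima is the *ordered exposure* of $\sigma$.

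A *witness* is a product subset of $X^K$ in which, for some $x$, at least $\upsilon(x)+1$ factors equal $\{x\}$. Let $\mathrm{wit}(\sigma)$ be the largest value of $|\sigma(Z)|$ over witnesses $Z$. For $K>N$,

$$\mathrm{wit}(\sigma)\ \le\ \text{ordered exposure of }\sigma\ \le\ nK^{t+1}\,\mathrm{wit}(\sigma). \tag{7}$$

Indeed, the maxima are attained at $\{0,1\}$-valued tests. The sequences in a product set that overdraw $x$ split into witnesses according to the positions of the first $\upsilon(x)+1$ occurrences of $x$.

**Theorem 11.** Let $\upsilon$ be an urn and $0<\eta\le1$.

1. If $K>2V$, every $\sigma\in\mathcal S(X^K)$ has ordered exposure at least $\frac16(1-2V/K)$.
2. If $K\le(2-\eta)V$, some permutation-invariant $\sigma\in\mathcal S(X^K)$ has ordered exposure at most $Ce^{-cN}$. Here $C,c>0$ depend only on $t$ and $\eta$.

The first item follows from Theorem 4, by taking all tests equal and forgetting the order. The second needs a different construction, because a bound on a polynomial does not give a comparable bound on its multilinear form. It is immediate for $K\le N$, so assume $K>N$. From now on, constants may depend on $t$ and $\eta$.

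Put $\theta=(K-n)/(2V-n)$, so that $0<\theta\le1-\eta/2$, and define

$$P_x(z)=\theta\,T_{\upsilon(x)}(z)+(1-\theta)z,\qquad A_x=P_x'(1),\qquad\omega(x)=A_x/K .$$

Then $1\le A_x\le2t^2$, and $\omega$ is an ordinary distribution on $X$. For a test $h_i$ write $\bar h_i=\omega\cdot h_i$ and $m_i=h_i-\bar h_i\mathbf 1$, where the dot denotes the sum of products over $X$.

Let $\Lambda$ be a permutation-invariant real function on $X^k$, with $k\le K$. When it is given fewer than $k$ arguments, we fill up with $\mathbf 1$. We extend it to $X^K$ by truncating an expansion into centred terms:

$$\mathrm{Ext}(\Lambda)(h_1,\dots,h_K)=\sum_{S\subseteq\{1,\dots,K\},\ |S|\le k}\Lambda(m_S)\prod_{i\notin S}\bar h_i,\qquad m_S=(m_i)_{i\in S}.$$

This form is permutation-invariant and has the same total mass as $\Lambda$. Such expansions go back to Hoeffding [7] and are applied to sampling without replacement in [6]. The certificate of [14] is, up to scaling, an extension of this kind by one ball.

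**Lemma 12.** Suppose that $\Lambda$ vanishes on sequences that overdraw $x$, and that $h_1,\dots,h_{\upsilon(x)+1}$ all equal the indicator $\mathbf 1_x$ of $x$. With $I_j=\{j+2,\dots,K\}$,

$$\mathrm{Ext}(\Lambda)(h_1,\dots,h_K)=\omega(x)\sum_{j=0}^{\upsilon(x)}\ \sum_{S\subseteq I_j,\ |S|=k-j}\Lambda(h_1,\dots,h_j,m_S)\prod_{i\in I_j\setminus S}\bar h_i .$$

**Proof.** Let $D_j$ be the sum of $\Lambda(h_1,\dots,h_j,m_S)\prod_{i>j,\,i\notin S}\bar h_i$ over all $S\subseteq\{j+1,\dots,K\}$ with $|S|\le k-j$. Then $D_0$ is the left-hand side, and $D_{\upsilon(x)+1}=0$.

In $D_j$, pair each $S\subseteq I_j$ of size less than $k-j$ with $S\cup\{j+1\}$. As $\bar h_{j+1}\mathbf 1+m_{j+1}=h_{j+1}$, these pairs add up to $D_{j+1}$. The unpaired terms form the $j$-th summand on the right, because $\bar h_{j+1}=\omega(x)$. ◀

Take indeterminates $\pi=(\pi_x)_{x\in X}$, and define a linear functional $\mathsf E$ on power series in $\pi$ by

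$$\mathsf E\big[e^{\pi\cdot z}\big]=\Phi(z):=\prod_xP_x(1+z_x/K).$$

Thus $\mathsf E[\pi^\varphi]=0$ unless $\varphi\le\upsilon$ pointwise. Let $\Omega_\delta$ be the set of complex numbers at distance at most $\delta$ from $[0,1]$.

The next two lemmas are proved in the appendix. Their use of analytic continuation along a segment resembles Barvinok's interpolation method [3].

**Lemma 13.** There are constants $\delta,c_1\in(0,1)$ and $C$ with the following property. Let $d\le c_1K$, $x\in X$ and $j\le t$, and let $(h_i)_{i\in I}$ be at most $K$ tests. Then

$$F(s)=\mathsf E\Big[(s\pi_x)^j\prod_{i\in I}(\bar h_i+s\,\pi\cdot m_i)\Big]$$

agrees modulo $s^{d+1}$ with a polynomial $\tilde F$ that satisfies $|\tilde F|\le C$ on $\Omega_\delta$.

**Lemma 14.** For this $\delta$ there is a constant $c_2>0$ with the following property. For each $d\le c_2K$, some real polynomial $g$ of degree at most $d$ satisfies

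$$\mathsf E[g(\pi\cdot\mathbf 1)]=1\qquad\text{and}\qquad|g(1/s)|\le4e^{-c_2d}\ \text{ for }s\in\partial\Omega_\delta .$$

**Proof of Theorem 11(2).** Take $d=\lfloor\min(c_1,c_2)K\rfloor$, and let $g_0,\dots,g_d$ be the coefficients of $g$. The forms $\Lambda_k(h_1,\dots,h_k)=\mathsf E[\prod_i\pi\cdot h_i]$ are permutation-invariant and vanish on sequences that overdraw a colour. Put

$$\sigma=\sum_{k\le d}g_k\,\mathrm{Ext}(\Lambda_k).$$

Its total mass is $\mathsf E[g(\pi\cdot\mathbf 1)]=1$.

Consider a witness for the colour $x$. By symmetry we may assume that it has the form in Lemma 12. For $\Lambda=\Lambda_k$, the inner sum in that lemma is the coefficient of $s^k$ in the polynomial $F_j$ that Lemma 13 associates with $j$ and $I_j$. By Cauchy's formula, the witness has signed probability

$$\omega(x)\sum_{j=0}^{\upsilon(x)}\frac1{2\pi\mathrm i}\oint_{\partial\Omega_\delta}\tilde F_j(s)\,g(1/s)\,\frac{ds}s=O(e^{-c_2d}).$$

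Now apply (7), using $n\le N<K$. ◀

The pigeonhole principle for $K>N$ pigeons and holes of capacities $\upsilon(x)$ says that the witnesses cover $X^K$. An algebraic proof of it is an identity $\sum_Zc_Z1_Z=1$ on $X^K$, with $Z$ ranging over witnesses. Its *coefficient size* is $\sum_Z|c_Z|$.

**Corollary 15.** The least coefficient size is at least $e^{cN}/C$ for $N<K\le(2-\eta)V$, with $C,c$ depending only on $t$ and $\eta$. For $K>2V$ it is at most $6nK^{t+2}$.

**Proof.** By linear programming duality, its reciprocal is $\min_\sigma\mathrm{wit}(\sigma)$. Apply Theorem 11 and (7), noting that $1-2V/K\ge1/K$ when $K>2V$. ◀

A Nullstellensatz refutation in the sense of [14] restricts to such an identity, so the lower bound applies to its total coefficient size too. The lower bound in [14] concerns $t=1$ and $K=N+1$.

## 9 Conclusions and further work

Exposure gives an observational criterion for when a signed overdraw can pass as a draw from a given urn. When $V/t^2$ is large, this criterion can be met up to twice the sum of the squared multiplicities, and it fails beyond.

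Three questions remain open here. The first is the exact exponent outside the range of Theorem 10, in particular for $K\le V$. The second is whether Theorem 11 holds for unbounded multiplicities, with $\nu$ in the exponent. The third is how the threshold changes if one demands, as in [8], that all marginals of size at most $N$ are hypergeometric. Theorem 4 shows that it cannot increase.

## Appendix: Missing proofs

Constants depend only on $t$ and $\eta$, and $C$ may change from line to line. Put $f_x(w)=P_x(1+w)e^{-A_xw}$. Then

$$f_x(0)=1,\qquad f_x'(0)=0,\qquad\Phi(z)=e^{\omega\cdot z}\prod_xf_x(z_x/K).$$

On $\mathbb C^X$ we use the norm given by $\|z\|_\omega^2=\sum_x\omega(x)|z_x|^2$. Since $A_x\ge1$, we have $\sum_x|z_x/K|^2\le\|z\|_\omega^2/K$.

**Proof of Lemma 13.** *Step 1: one colour.* We claim that for $\tau\in[0,1]$ and $w\in\mathbb C$,

$$|f_x(-\tau+w)|\le\exp\big((A_x-\eta/4)\tau+C|w|^2\big). \tag{8}$$

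Since $|P_x(1-\tau)|\le1-(1-\theta)\tau$, we have $|f_x(-\tau)|\le e^{(A_x-\eta/2)\tau}$, and this bound is at least $1$. For $|w|\le1$, the equation $f_x'(0)=0$ gives

$$|f_x(-\tau+w)-f_x(-\tau)|\le C(\tau|w|+|w|^2)\le\eta\tau/4+C'|w|^2,$$

which proves (8) in this case. For $|w|\ge1$, the left-hand side of (8) is at most $e^{C|w|}$.

*Step 2: all colours.* Put $b_i=1-\bar h_i$, $B=\sum_{i\in I}b_i$ and $m=\sum_{i\in I}m_i$. Note that $\omega\cdot m_i=0$ and $\|m_i\|_\omega\le\sqrt{b_i}$. Let $\kappa=\eta/(16t^2)$. We claim that there is $\delta\in(0,1)$ such that, if $B\le\delta K$ and $s\in\Omega_\delta$, then

$$|\Phi(sm+z)|\le\exp\big((1-\kappa)B+C\|z\|_\omega^2/K+|\omega\cdot z|\big)\qquad\text{for all }z\in\mathbb C^X. \tag{9}$$

Let $\tau_x=\frac1K\sum_{i\in I}(1-h_i(x))\in[0,1]$. Then $m(x)=B-K\tau_x$ and $\sum_xA_x\tau_x=B$. Choose $s_0\in[0,1]$ with $|s-s_0|\le\delta$. Apply (8) with $\tau=s_0\tau_x$ and

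$$w=w_x:=sB/K-(s-s_0)\tau_x+z_x/K .$$

As $A_x\le2t^2$, we have $\sum_x(A_x-\eta/4)s_0\tau_x\le(1-2\kappa)B$. Using $|s|\le2$, $n\le K$ and $\sum_x\tau_x^2\le B$, we also have

$$\sum_x|w_x|^2\le15\delta B+3\|z\|_\omega^2/K .$$

For $\delta$ small enough, (9) follows.

*Step 3: derivatives.* Keep the assumptions of (9). Let $v_1,\dots,v_r$ satisfy $\omega\cdot v_l=0$, with $r\le d$. Then

$$\Big|\mathsf E\Big[\pi_x^j\,e^{s\pi\cdot m}\prod_{l\le r}\pi\cdot v_l\Big]\Big|\le Ce^{(1-\kappa)B}\,\gamma^r\prod_{l\le r}\|v_l\|_\omega,\qquad\text{where }\gamma=C\sqrt{d/K}. \tag{10}$$

To see this, normalise so that $\|v_l\|_\omega=1$. The expression on the left is a mixed derivative of $\Phi$ at $sm$. Apply Cauchy's estimate and (9) to

$$z=\zeta_0\mathbf 1_x+\sum_l\zeta_lv_l,\qquad|\zeta_0|=1,\quad|\zeta_l|=\sqrt{K/r}.$$

For these $z$ we have $\|z\|_\omega^2/K\le2+2r$ and $|\omega\cdot z|\le1$, which gives (10). Taking the empty family of tests shows that (10) also holds with $m=0$ and $B=0$.

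Choose $c_1$ so small that $4\gamma\le\kappa$ and $4\gamma^2\le\delta$ whenever $d\le c_1K$.

*Step 4: truncation.* Write $u_i=s\,\pi\cdot m_i$. Omitting terms of total degree greater than $d$ in the $u_i$ does not change $F$ modulo $s^{d+1}$.

If $B>\delta K$, expand $\prod_i(\bar h_i+u_i)$ and omit those terms to obtain $\tilde F$. By (10) with $m=0$, on $\Omega_\delta$ we have

$$|\tilde F|\le C\prod_i\big(1-b_i+2\gamma\sqrt{b_i}\big)\le C\exp\big(-B+2\gamma\sqrt{KB}\big)\le C .$$

If $B\le\delta K$, write $\prod_i(\bar h_i+u_i)=e^{s\pi\cdot m}\prod_i(\bar h_i+u_i)e^{-u_i}$. Here

$$(\bar h_i+u)e^{-u}=\bar h_i+b_iu+\sum_{r\ge2}c_{i,r}u^r\qquad\text{with }|c_{i,r}|\le1 .$$

Keep the factor $e^{s\pi\cdot m}$, expand the remaining product, and omit its terms of total degree greater than $d$. This gives a polynomial $\tilde F$, because $\mathsf E$ annihilates all terms of degree above $N$. By (10), on $\Omega_\delta$ we have

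$$|\tilde F|\le Ce^{(1-\kappa)B}\prod_i\Big(1-b_i+2\gamma b_i+\sum_{r\ge2}\big(2\gamma\sqrt{b_i}\big)^r\Big)\le Ce^{(1-\kappa)B}e^{-(1-4\gamma)B}\le C .\quad◀$$

**Proof of Lemma 14.** The set $Y=\{0\}\cup\{1/s: s\notin\operatorname{int}\Omega_\delta\}$ is compact, has connected complement and does not contain $1$. By Runge's theorem there is a polynomial $q$ with $q(1)=1$ and $|q|<1/2$ on $Y$. As $Y$ is closed under conjugation, we may take $q$ real. By continuity, $|q|\le1/2$ at all points within some distance $\rho>0$ of $Y$.

Put $k=\lfloor d/\deg q\rfloor$ and $H=q^k$. Then $H(1)=1$, and Cauchy's estimate gives $|H^{(r)}|\le r!\,\rho^{-r}2^{-k}$ on $Y$.

Next consider

$$\Psi(z)=\frac{e^z}{\Phi(z\mathbf 1)}=\prod_x\frac1{f_x(z/K)}=\sum_r\Psi_rz^r .$$

We have $f_x(w)=1+O(|w|^2)$ and $n\le K$. So $\Psi$ is analytic and bounded by $\exp(C|z|^2/K)$ on a disc of radius proportional to $K$. For $c_2$ small and $1\le r\le d$, Cauchy's estimate at radius $\sqrt{rK}$ gives

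$$r!\,|\Psi_r|\le\big(C\sqrt{r/K}\big)^r\le(\rho/2)^r .$$

Define $g=\sum_r\Psi_rH^{(r)}$, a real polynomial of degree at most $d$. On $Y$ we have $|g|\le2^{1-k}\le4e^{-c_2d}$, after decreasing $c_2$ if necessary. Finally, writing $\partial$ for differentiation,

$$\mathsf E[g(\pi\cdot\mathbf 1)]=\big(\Phi(\partial\mathbf 1)\Psi(\partial)H\big)(0)=(e^{\partial}H)(0)=H(1)=1 .\quad◀$$
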